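# A Short Proof of Krasovskii Passivity Based Output Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawano, Cucuzzella, Feng, and Scherpen proved that a distributed integral controller brings a strictly Krasovskii passive system with a constant disturbance to weighted output consensus on any compact positively invariant subset of its passivity domain. We derive this theorem from one elementary estimate on the integrator state. The proof calls on no convergence theorem, and it shows that the rank condition on the input Jacobian is unnecessary. We also treat the shifted passive counterparts under explicit assumptions of uniformity in time, and show that some such assumptions are needed.

## 1 Introduction

Output consensus asks that the outputs of a network approach one another despite unknown disturbances. Current sharing among the sources of a microgrid is a typical instance. Kawano, Cucuzzella, Feng, and Scherpen [1] showed that integrating the output disagreement solves this problem for strictly Krasovskii passive systems, provided that the closed loop stays in a compact set [1, Theorem 4.2]. Krasovskii passivity [4] is passivity between the time derivatives of the input and the output. The theorem has since been carried over to sampled-data systems [2] and to mixed input/output consensus [3].

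The proof in [1] first shows that the dissipation rate $W_K$ is integrable. With $x$ the state and $u$ the input, it then follows the chain

$$W_K\to0\ \Longrightarrow\ \dot x\to0\ \Longrightarrow\ \ddot x\to0\ \Longrightarrow\ \dot u\to0 .$$

The first and third limits each need Barbalat's lemma and a check of uniform continuity. The last one comes from solving the differentiated plant equation for $\dot u$, so the input Jacobian must have full column rank. The later account [2, Section II-D] keeps the rank condition for the same reason. We know of no earlier proof that avoids it.

### 1.1 Contribution

We argue on the controller instead of the plant. If the plant dissipates little, its output is nearly constant, and so the integrator state moves with nearly constant velocity. A bounded state can keep this up for a long time only if that velocity is small. This observation gives the following results.

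1. We prove [1, Theorem 4.2] in full. The energy balance of [1] and one compactness step remain. An averaging inequality, proved in one line, replaces both uses of Barbalat's lemma, both uniform continuity checks, and the inversion of the plant equation.
2. The rank condition disappears. The same proof covers the dynamic extension in [1, Corollary 4.5]. It also removes the detectability assumption from [1, Remark 4.4], again for solutions confined to a compact set.
3. We prove the shifted passivity results [1, Theorems 5.3 and 5.7] under uniformity assumptions that [1] does not state, and give counterexamples when these are omitted. For the first of them, one line replaces the second half of the original proof. For the second, we claim no simplification.

The averaging inequality is classical. It is the device behind Landau's inequality [5] and behind the direct proof of Barbalat's lemma by Farkas and Wegner [6], and a similar comparison with a moving average appears in the PID analysis of [7]. Our contribution is to apply it to the integrator state over long windows, which lets us bypass the plant dynamics.

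### 1.2 Organization

Section 2 presents a network that violates the rank condition, and Section 3 explains the idea for linear systems. Section 4 proves the main theorem, independently of the preceding sections. Section 5 deals with shifted passivity, and Section 6 concludes.

*Notation:* We write $\mathbf 1$ for the all-ones vector, $|\cdot|$ for the Euclidean norm, and $|z|_P^2:=z^\top Pz$ for symmetric $P\succeq0$. Throughout, $\mathcal L\in\mathbb R^{m\times m}$ is symmetric and positive semidefinite with $\ker\mathcal L=\operatorname{span}\{\mathbf 1\}$. The weight $M\in\mathbb R^{m\times m}$ is arbitrary, and $\Lambda:=M^\top\mathcal LM$. A solution with output $y$ reaches *weighted output consensus* if

$$\lim_{t\to\infty}\big(My(t)-\alpha(t)\mathbf 1\big)=0,\qquad \alpha(t):=\mathbf 1^\top My(t)/m. \tag{1}$$

Since $\mathcal L\mathbf 1=0$ and $\mathcal L$ is positive definite on $\mathbf 1^\perp$, condition (1) is equivalent to $|My(t)|_{\mathcal L}^2\to0$.

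## 2 Motivating Example

Take $m$ first-order nodes with cubic actuators and unknown constant loads $d_i$, coupled by an integral controller:

$$\dot x_i=-x_i+u_i^3+d_i,\qquad y=x,\qquad \dot u=-\mathcal Ly. \tag{2}$$

Differentiation gives $\ddot x_i=-\dot x_i+3u_i^2\dot u_i$. This equation cannot be solved for $\dot u_i$ when $u_i=0$, so the argument of [1] does not apply.

The controller equation is more informative. If $\dot x\equiv0$, then $\ddot u\equiv0$, so $u$ is affine in time. If $u$ is also bounded, it is constant, and therefore $\mathcal Ly=0$. The actuator plays no part in this reasoning. What we need is an asymptotic version of it.

## 3 Output Consensus for Linear Systems

Let $u$ be of class $C^2$ and let $T>0$. Averaging the identity $\dot u(t)=\dot u(s)-\int_t^s\ddot u\,d\tau$ over $s\in[t,t+T]$ gives

$$|\dot u(t)|\le\frac{|u(t+T)-u(t)|}{T}+\int_t^{t+T}|\ddot u|\,d\tau. \tag{3}$$

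To see how (3) is used, let $\dot x=Ax+Bu+d$, $y=Hx$, and $\dot u=-\mathcal Ly$, with $d$ constant. Assume that $PA+A^\top P\preceq-2Q$ and $PB=H^\top$ for some $P,Q\succ0$. Then

$$\frac{d}{dt}\,\frac{|\dot x|_P^2+|y|_{\mathcal L}^2}{2}\le-|\dot x|_Q^2 ,$$

so $\ddot u=-\mathcal LH\dot x$ is square integrable. By the Cauchy–Schwarz inequality, the integral in (3) tends to zero for each fixed $T$. If $u$ is bounded, we obtain $\limsup_{t\to\infty}|\dot u(t)|\le2\sup|u|/T$ for every $T$. Hence $\mathcal Ly\to0$, whatever the rank of $B$.

## 4 Krasovskii Passivity Based Output Consensus

Fix a constant disturbance and omit it from the notation. The plant is

$$\dot x=f(x,u),\qquad y=h(x), \tag{4}$$

where $x\in\mathbb R^n$, $u,y\in\mathbb R^m$, and $f,h$ are of class $C^1$. We denote the Jacobians by $f_x$, $f_u$, and $h_x$. No rank condition is imposed on $f_u$.

**Definition 4.1** ([1, Definition 4.1]). The plant (4) is *strictly Krasovskii passive* on $\mathcal D\subset\mathbb R^n\times\mathbb R^m$ if there are a $C^1$ function $V_K(x,u,\dot x)\ge0$ and a continuous function $W_K(x,u,\dot x)\ge0$ on $\mathcal D\times\mathbb R^n$ such that $W_K$ vanishes exactly when $\dot x=0$, and

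$$\dot V_K\le-W_K+\dot y^\top\dot u \tag{5}$$

for all $(x,u)\in\mathcal D$ and all $\dot x,\dot u$. The derivatives are computed with $\ddot x=f_x\dot x+f_u\dot u$ and $\dot y=h_x\dot x$. If (5) holds with $W_K\equiv0$ instead, the plant is *Krasovskii passive*. ◁

The controller is

$$\dot u=-\Lambda y. \tag{6}$$

The following is [1, Theorem 4.2] without its standing rank assumption.

**Theorem 4.2.** *Let (4) be strictly Krasovskii passive on $\mathcal D$, and let $\Omega\subset\mathcal D$ be compact and positively invariant for the closed loop (4), (6). Then every solution starting in $\Omega$ reaches weighted output consensus (1).*

**Proof.** On $\Omega$, put

$$w:=W_K(x,u,f(x,u)),\qquad S:=V_K(x,u,f(x,u))+|Mh(x)|_{\mathcal L}^2/2 .$$

By (5) and (6), $\dot S\le-w+\dot y^\top(\dot u+\Lambda y)=-w$. Since $S\ge0$, we have $\int_0^\infty w\,d\tau<\infty$ along the solution.

Fix $T>0$. Both $w$ and $\ddot u=-\Lambda h_xf$ are continuous functions of $(x,u)\in\Omega$. Moreover, $w=0$ forces $f=0$ and hence $\ddot u=0$. Thus $|\ddot u|/w$ is continuous on the compact set $\{(x,u)\in\Omega:|\ddot u|\ge T^{-2}\}$, and is bounded there by some $c_T\ge0$. Consequently,

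$$|\ddot u|\le T^{-2}+c_Tw\quad\text{on }\Omega. \tag{7}$$

Average $\dot u(t)=\dot u(s)-\int_t^s\ddot u\,d\tau$ over $s\in[t,t+T]$ and insert (7):

$$|\dot u(t)|\le\frac{|u(t+T)-u(t)|}{T}+\int_t^{t+T}|\ddot u|\,d\tau\le\frac{\operatorname{diam}\Omega+1}{T}+c_T\int_t^\infty w\,d\tau. \tag{8}$$

Letting $t\to\infty$ and then $T\to\infty$ gives $\dot u\to0$. Since $y$ is bounded, $|My|_{\mathcal L}^2=-y^\top\dot u\to0$, which is (1). ∎

**Remark 4.3.** The idea can also be phrased through LaSalle's invariance principle [8, Theorem 4.4], at the price of invoking that theorem. Since $\dot S\le-w$, solutions approach the largest invariant subset of $\Omega\cap\{w=0\}$. On this subset $\ddot u=0$ and $u$ is bounded, so $\Lambda y=-\dot u=0$. The estimate (8) reaches the same conclusion without the theory of limit sets. ◁

The proof needs only a bounded signal with derivative $-\Lambda y$ and a continuous, integrable dissipation rate whose vanishing forces $\Lambda\dot y=0$. It therefore applies to two further controllers from [1].

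**Corollary 4.4.** *Let $K\succ0$, and assume one of the following.*

*(a) The plant is strictly Krasovskii passive on $\mathcal D$, and the controller is $\dot\rho=y-\rho$, $\dot u=-\Lambda y+K(\rho-y)$.*

*(b) The plant is Krasovskii passive on $\mathcal D$, and the controller is $\dot v=-\Lambda y$, $u=v-Ky$.*

*Then (1) holds for every bounded closed-loop solution along which $(x,u)$ stays in a compact set $\Omega\subset\mathcal D$.*

**Proof.** In case (a), set $v:=u+K\rho$ and keep $w$ and $S$ as above. Then $\dot v=-\Lambda y$, and

$$\frac{d}{dt}\Big(S+\tfrac12|\rho-y|_K^2\Big)\le-w+\dot y^\top K(\rho-y)+(\dot\rho-\dot y)^\top K(\rho-y)=-w-|\rho-y|_K^2 .$$

In case (b), set $w:=|h_xf|_K^2=|\dot y|_K^2$. Then $\dot S\le\dot y^\top(\dot u+\Lambda y)=-w$.

In both cases $v$ is bounded, $w$ is continuous on $\Omega$ and integrable along the solution, and $\ddot v=-\Lambda h_xf$ vanishes wherever $w$ does. So (7) and (8) hold with $v$ in place of $u$ and $2\sup|v|$ in place of $\operatorname{diam}\Omega$. Hence $|My|_{\mathcal L}^2=-y^\top\dot v\to0$. ∎

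We now return to the network of Section 2.

**Example 4.5.** For (2), put $a_i:=u_i^3-\dot x_i$, which equals $x_i-d_i$ along solutions, and define

$$V_K:=\sum_i\Phi_i,\qquad \Phi_i:=\tfrac34|a_i|^{4/3}-a_iu_i+\tfrac14u_i^4 .$$

Young's inequality gives $\Phi_i\ge0$. Since $\dot a_i=\dot x_i=u_i^3-a_i$,

$$\dot V_K=-\sum_i\big(u_i-a_i^{1/3}\big)\big(u_i^3-a_i\big)+\dot y^\top\dot u .$$

The sum is nonnegative and vanishes exactly when $\dot x=0$. Thus the plant is strictly Krasovskii passive everywhere.

With $M=I$, each closed set $\Omega_c:=\{S\le c,\ \mathbf 1^\top u=0\}$ is positively invariant. To see that it is bounded, note first that $|x|_{\mathcal L}^2\le2c$ bounds all differences $a_i-a_j$. Next, at each point of $\Omega_c$ there are indices with $u_i\le0\le u_j$, and then $\Phi_i,\Phi_j\le c$ bound $a_i$ from above and $a_j$ from below. So $a$ is bounded, and $V_K\le c$ then bounds $u$.

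By Theorem 4.2, every solution of (2) with $\mathbf 1^\top u(0)=0$ reaches output consensus, for any $x(0)$ and $d$. ◁

## 5 Shifted Passivity Based Output Consensus

We absorb a time-varying disturbance into the time argument and consider

$$\dot x=f(t,x)+g(t,x)u,\qquad y=h(t,x), \tag{9}$$

where $f,g,h$ are continuous and locally Lipschitz in $x$. With $E\in\mathbb R^{m\times N}$ such that $EE^\top=\mathcal L$, and with $G\succeq0$, the controller is

$$\dot\xi=\eta:=E^\top My,\qquad u=-M^\top E(\xi+G\eta). \tag{10}$$

As in [1], we assume that the closed loop has a bounded solution $(x^*(t),\xi^*)$ with $\xi^*$ constant. Its output and input satisfy $E^\top My^*=0$ and $u^*=-M^\top E\xi^*$. Write $\tilde x:=x-x^*$.

**Definition 5.1** ([1, Definition 5.2]). The plant (9) is *strictly shifted passive* on $\mathcal D\subset\mathbb R^n$ along this solution if there are a $C^1$ function $V_s(t,\tilde x)\ge0$ and a continuous positive definite function $W_s(\tilde x)$ such that

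$$\dot V_s\le-W_s(\tilde x)+(y-y^*)^\top(u-u^*)$$

for all $t$, all $\tilde x\in\mathcal D$, and all $u$. It is *shifted passive* if this holds with $W_s\equiv0$. ◁

We use one of two conditions, each required on $[t_0,\infty)\times\mathcal B$ for every bounded $\mathcal B\subset\mathbb R^n$.

- **(U1)** $f$ and $g$ are bounded, and $h$ is continuous in $x$ uniformly in $(t,x)$.
- **(U2)** $f$, $g$, and $h$ are bounded, and $h$ is uniformly continuous jointly in $(t,x)$.

In [1, Theorem 5.3], $f(t,x^*(t))$ and $g(t,x^*(t))$ are assumed to converge. This implies (U1) whenever the Lipschitz constants of $f,g,h$ on bounded sets can be chosen independently of $t$.

**Theorem 5.2.** *Consider a solution of (9), (10) for which $(\tilde x,\xi)$ stays in a compact subset of $\mathcal D\times\mathbb R^N$ for $t\ge t_0$. It reaches weighted output consensus (1) in each of the following cases.*

*(a) $G=0$, the plant is strictly shifted passive on $\mathcal D$, and (U1) holds.*

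*(b) $G\succ0$, the plant is shifted passive on $\mathcal D$, and (U2) holds.*

**Proof.** Since $(y-y^*)^\top(u-u^*)=-\eta^\top(\xi-\xi^*+G\eta)$, we obtain the energy balance of [1]:

$$\frac{d}{dt}\Big(V_s+\tfrac12|\xi-\xi^*|^2\Big)\le-w,\qquad w:=W_s(\tilde x)+|\eta|_G^2 . \tag{11}$$

So $w$ is integrable. In both cases $x$ and $u$ are bounded, and hence so are $\dot x$ and $\dot x^*$. It follows that $w$, which is $W_s(\tilde x)$ in (a) and $|\eta|_G^2$ in (b), is uniformly continuous in time. We average again, now over short windows as in [6]:

$$w(t)\le\frac1T\int_t^\infty w\,d\tau+\sup_{0\le s\le T}|w(t+s)-w(t)| .$$

Letting $t\to\infty$ and then $T\to0$ gives $w\to0$.

In case (b), this says that $\eta\to0$. In case (a), compactness gives $\tilde x\to0$, and so $\eta=E^\top M\big(h(t,x)-h(t,x^*)\big)\to0$ by (U1). Finally, $|My|_{\mathcal L}^2=|\eta|^2$. ∎

The next example shows that some uniformity in time has to be read into [1, Theorems 5.3 and 5.7].

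**Example 5.3.** Let $n=m=2$, $M=I$, $E=(1,-1)^\top/\sqrt2$, and $G\in\{0,1\}$. Choose a continuous integrable function $r:\mathbb R\to(0,1]$ with $r(k)=1$ at every positive integer $k$. Define

$$\sigma(t):=-1-\int_t^\infty r\,d\tau,\qquad \kappa(t):=1-e^{2t}r\,(\sigma+Gr)\ge1,$$

$$\theta(t,x):=\min\{1,e^t|x|\},\qquad \gamma(t,x):=1-\theta+\theta e^tr>0 .$$

The plant $\dot x=-\kappa x+\gamma u$, $y=\gamma x$ is strictly shifted passive along the zero solution, with $V_s=|x|^2/2$ and $W_s=|x|^2$. Its input matrix has full rank, $f(t,0)=0$, and $g(t,0)=I$. By (11), all balls about the origin in $(x,\xi)$ are positively invariant. However, substitution shows that $x=e^{-t}E$, $\xi=\sigma$ is a closed-loop solution. Its output $y=r(t)E$ does not reach consensus.

In case (b), even time-independent Lipschitz constants are not enough. Take $G=1$ and the shifted passive plant $\dot x=r(t)u$, $y=r(t)x$, with the same $V_s$. The closed loop is linear with integrable coefficients, so its fundamental matrix converges to an invertible limit. Hence some solution has $E^\top x(t)\to1$, and for it $\eta(k)\to1$ along the integers. ◁

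## 6 Conclusion

On a compact positively invariant set, Krasovskii passivity based output consensus follows from two facts: the total dissipation is finite, and the integrator state is bounded. The estimate (8) combines them directly, so neither a convergence theorem nor a rank condition is needed. Under (U1) or (U2), averaging over short windows gives the corresponding results for shifted passive systems.
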